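# AN EXACT PLUG-IN IS NOT ENOUGH: SHARP BAYES REGRET CONSTANTS UNDER AN INFORMATION FLOOR, AND WHEN EXPLORATION PAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If every action is informative about every unknown parameter, and the decision problem can be solved exactly at any estimate, there appears to be no reason to explore. We determine when this is true at the level of the leading regret constant. The parameter may have any finite dimension and the action set may be any compact metric space. We assume smoothness in the parameter and a mild condition on ties, but no differentiability, convexity or margin in the action.

At almost every parameter, certainty equivalence has regret $(C(\theta)+o(1))\log T$, and every policy pays at least this much almost surely. Under a continuous prior the answer changes. We prove that the optimal Bayes regret is $(C^*+o(1))\log T$ and identify $C^*$. It is the sum of a curvature term and an integral over the surface on which the optimal action jumps, whose integrand is the value of an ergodic control problem in two variables. Our main result is a criterion: certainty equivalence attains $C^*$ *if and only if* $I_+^{-1}\nu=I_-^{-1}\nu$ almost everywhere on that surface, where $\nu$ is its normal and $I_\pm$ are the Fisher informations on its two sides. Exploration can therefore be necessary even when the competing actions estimate their cost difference equally well.

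## 1 INTRODUCTION

A learner explores because the action that looks best may not teach it enough. Much work has identified problems where this danger is absent, and where certainty equivalence (CE), which acts as if the current estimate were true, has logarithmic or polylogarithmic regret (Mersereau et al., 2009; Bastani et al., 2021; Vignola et al., 2026). Anonymous (2027) calls the underlying hypothesis an *information floor*. That paper shows that the plug-in map must also be exact, and that for event-triggered estimation CE with an exact map attains the optimal constant in front of $\log T$. Its argument needs a scalar action with a smooth, strongly convex optimum.

We ask whether a floor and an exact plug-in make exploration unnecessary in general, and what the price of uncertainty is when they do not.

**Setting.** An unknown $\theta\in\mathbb R^d$ determines the cost $J(a,\theta)$ of each action and the law of the feedback. All actions are informative, though not equally so. The optimal action may depend on $\theta$ in a discontinuous or fractal way.

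**The surprise.** Let $\Gamma$ be the surface across which the optimal action jumps. At distance $\varepsilon$ from $\Gamma$, finding the correct side costs about $1/\varepsilon$ in total. This is bounded in $T$, so a fixed-parameter analysis does not see it. Integrated over $\varepsilon\ge T^{-1/2}$, it is of order $\log T$. This is the only leading-order cost that exploration can reduce.

| criterion | optimal coefficient of $\log T$ | attained by CE? |
|---|---|---|
| almost every fixed $\theta$ | local curvature, (2) | always |
| Bayes, $I_+^{-1}\nu=I_-^{-1}\nu$ a.e. on $\Gamma$ | total curvature, (7) | always |
| Bayes, otherwise | curvature plus switching cost, (6) | never |

**Contributions.**

1. **The price at almost every parameter** (Thm. 1). CE attains an explicit constant with no curvature assumption. The matching lower bound is pathwise and needs no consistency restriction on the policy.
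2. **The exact Bayes constant** (Thm. 3). We find the leading constants of the optimal policy and of CE in every dimension, and give a horizon-free policy that comes arbitrarily close to the former. This is the counterpart, under a floor, of the $\log^2T$ theorem of Lai (1987) for independent arms.
3. **When exploration pays** (Thm. 4, Cor. 5). The two constants agree exactly when one vector identity holds on $\Gamma$. The identity can be checked without solving any control problem.
4. **Two instances** (§6). CE with an exact plug-in becomes suboptimal once a sensor may choose its sampling interval, or may split its traffic between two channels.

## 2 SETUP

**Model.** The parameter lies in a compact box $\Theta\subset\mathbb R^d$ with interior $\Theta^\circ\neq\emptyset$. In round $n$ the learner picks $a_n$ from a compact metric space $\mathcal A$, as a measurable function of the past and of an independent random seed. It incurs expected cost $J(a_n,\theta)$ and observes $Y_n$, which has density $p_\theta(\cdot\mid a_n)$ with respect to a kernel not depending on $\theta$. An action may be a threshold, a stopping rule, or a complete policy for one episode. Derivatives are in $\theta$.

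**Assumption 1** (smoothness in the parameter). $J,\nabla J,\nabla^2J$ are bounded and continuous on $\mathcal A\times\mathbb R^d$; only their values near $\Theta$ matter. The densities are jointly measurable, positive and $C^3$ in $\theta$. The envelope $\max_{1\le k\le3}\sup_\theta\|\nabla^k\log p_\theta(Y\mid a)\|$ has all moments bounded, uniformly over actions and true parameters. The Fisher information $I(a,\theta)$ is continuous.

**Assumption 2** (information floor). For some $c>0$ and all $a,\theta,\theta'$,
$$\int\sqrt{p_\theta(\cdot\mid a)\,p_{\theta'}(\cdot\mid a)}\le e^{-c|\theta-\theta'|^2}.$$
This combines a floor on Fisher information with identifiability.

**Regret.** Put $V(\theta)=\min_aJ(a,\theta)$ and $g=J-V$. Let $\mathcal A^*(\theta)$ be the set of minimisers and $a^*(\theta)$ any Borel selection from it. With $\hat\theta_n$ a maximum-likelihood estimate over $\Theta$, CE plays $a_{n+1}=a^*(\hat\theta_n)$. Fix a continuous prior density $\rho$ with compact support in $\Theta^\circ$, and set
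$$\mathrm{Reg}_T=\sum_{n\le T}g(a_n,\theta),\qquad \mathrm{BR}^\pi(T)=\int\rho(\theta)\,\mathbb E^\pi_\theta\mathrm{Reg}_T\,d\theta,\qquad \mathrm{BR}^*(T)=\inf_\pi \mathrm{BR}^\pi(T).$$
Policies in the infimum may know $\rho$ and $T$.

**Curvature and switching.** The function $V$ is semiconcave, so its distributional Hessian $D^2V$ is a measure. Define the positive semidefinite *curvature measure*
$$\mu=\nabla^2J(a^*(\theta),\theta)\,d\theta-D^2V. \tag{1}$$
Let $H$ be the density of its absolutely continuous part, and put $\Sigma(\theta)=I(a^*(\theta),\theta)^{-1}$.

The *switching set* $\Gamma$ consists of the $x\in\Theta^\circ$ at which the superdifferential $\operatorname{conv}\{\nabla J(a,x):a\in\mathcal A^*(x)\}$ is a nondegenerate segment. Label its endpoints $\xi_\pm$ measurably, and write $\xi_--\xi_+=j\nu$ with $j>0$ and $|\nu|=1$. Actions with gradient $\xi_+$ are preferred on the side into which $\nu$ points.

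**Assumption 3** (ties). (i) The optimal action is unique for Lebesgue-a.e. $\theta\in\Theta$. (ii) For $|\mu|$-a.e. $\theta\in\Theta^\circ$, the restriction of $I(\cdot,\theta)$ to $\mathcal A^*(\theta)$ is an affine function of $\nabla J(\cdot,\theta)$.

On $\Gamma$ we write $I_\pm$ for the informations corresponding to $\xi_\pm$. Condition (ii) holds wherever the optimum is unique, and at ties between two actions with different gradients, even if their mixtures are allowed. For finite $\mathcal A$, Assumption 3 holds after adding almost any vector of constants to the costs. Indeed, by the coarea formula, ties are then transversal and involve only two actions outside an $\mathcal H^{d-1}$-null set.

## 3 AT ALMOST EVERY PARAMETER THE FLOOR IS ENOUGH

Define
$$C(\theta)=\tfrac12\operatorname{tr}\big(H(\theta)\Sigma(\theta)\big). \tag{2}$$

**Theorem 1** (almost-everywhere optimality). *Let Assumptions 1, 2 and 3(i) hold.*

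*(i) For almost every $\theta$, CE satisfies $\mathbb E_\theta\mathrm{Reg}_T/\log T\to C(\theta)$.*

*(ii) For every policy and almost every $\theta$, $\liminf_T\mathrm{Reg}_T/\log T\ge C(\theta)$ holds $\mathbb P_\theta$-almost surely.*

**Remark 2.** If the regret of a round is $w(a,\theta)g(a,\theta)$ with $w$ continuous and positive, the same proof gives the constant $w(a^*(\theta),\theta)C(\theta)$. Take a round to be a renewal cycle and $w$ its mean length. At a smooth scalar optimum $H=\partial_a^2J\,\nabla a^*\nabla a^{*\top}$, and this constant is the $C_\Delta$ of Anonymous (2027).

## 4 THE BAYES PRICE IS A CURVATURE TERM PLUS A SWITCHING TERM

Near $x\in\Gamma$ the learner must determine the sign of $\nu\cdot(\theta-x)$. After $n_\pm$ rounds on the two sides, its precision for this contrast is
$$S(n_+,n_-)=\big[\nu^\top(n_+I_++n_-I_-)^{-1}\nu\big]^{-1}.$$
Put $s(p)=S(p,1-p)$ and $s_\pm(p)=\partial_{n_\pm}S(p,1-p)$. These are smooth and bounded between positive constants.

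We measure time by $r=\log S$. The state consists of the standardised estimate $Z$ of the contrast and the fraction $p$ of past rounds spent on the $+$ side. The control $\alpha$ is the share of new precision obtained on that side.

**The switching problem.** On any filtered probability space, let $dZ=-\frac12Z\,dr+dW$ with $Z_0\sim\mathcal N(0,1)$ and $W$ a Brownian motion of the filtration. Choose an $\mathcal F_0$-measurable $p_0\in[0,1]$ and a progressive process $\alpha_r\in[0,1]$. The dynamics and running cost are
$$\dot p=\alpha f_+(p)-(1-\alpha)f_-(p),\qquad f_+=\frac{(1-p)s}{s_+},\quad f_-=\frac{ps}{s_-}, \tag{3}$$
$$q(z,p,\alpha)=\frac{\alpha\,\psi(-z)}{s_+(p)}+\frac{(1-\alpha)\,\psi(z)}{s_-(p)},\qquad \psi(z)=\int_0^\infty\beta e^{\beta z-\beta^2/2}\,d\beta. \tag{4}$$
Let $G(U)$ be the infimum of $\mathbb E\int_0^Uq\,dr$, and call $\alpha=\mathbf 1\{Z>0\}$ the *greedy* control. Define
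$$\gamma^*=\lim_{U\to\infty}\frac{G(U)}U,\qquad \gamma^{\rm CE}=\lim_{U\to\infty}\frac1U\,\mathbb E\int_0^Uq(Z,p,\mathbf 1\{Z>0\})\,dr. \tag{5}$$
Both limits exist and depend only on $(I_+,I_-,\nu)$ (§A.4).

**Theorem 3** (exact Bayes constants). *Under Assumptions 1–3, with $C_0=\frac12\int_{\Theta\setminus\Gamma}\rho\operatorname{tr}(\Sigma\,d\mu)$,*
$$\frac{\mathrm{BR}^*(T)}{\log T}\to C^*:=C_0+\int_\Gamma\rho\,j\,\gamma^*\,d\mathcal H^{d-1},\qquad \frac{\mathrm{BR}^{\rm CE}(T)}{\log T}\to C^{\rm CE}:=C_0+\int_\Gamma\rho\,j\,\gamma^{\rm CE}\,d\mathcal H^{d-1}. \tag{6}$$
*Both constants are finite. For every $\varepsilon>0$, Algorithm 1 with suitable inputs satisfies $\limsup_T\mathrm{BR}(T)/\log T\le C^*+\varepsilon$.*

The term $C_0$ includes any Cantor part of $\mu$, so it can exceed $\int\rho\,C(\theta)\,d\theta$.

The algorithm uses a finite-stage version of the switching problem. Fix $U,K,\delta>0$ with $U/\delta$ an integer. At each time $k\delta<U$ a bit is chosen. Until the next such time, $\alpha$ equals that bit while $|Z|\le K$ and is greedy otherwise. Let $Q_k(z,p,i)$ be the optimal remaining cost after choosing bit $i$ at stage $k$. Finally, let $\sigma(a,x)$ be $\nu\cdot(\xi_--\nabla J(a,x))/j$ clipped to $[0,1]$. It records on which side of the switch the action $a$ lies.

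**Algorithm 1 (CE with a switching rule).** The inputs are $U,K,\delta$ and a compact $\Gamma_0\subset\Gamma$ on which $\xi_\pm,I_\pm$ are continuous. If $\Gamma_0=\emptyset$, play CE. Otherwise start with an arbitrary bit and action, and after round $n$:

1. Let $\hat x$ be a point of $\Gamma_0$ nearest to $\hat\theta_n$, and evaluate $\nu,s,Q$ at $\hat x$.
2. Compute $\hat p=n^{-1}\sum_{k\le n}\sigma(a_k,\hat x)$, $\ \hat s=n\,s(\hat p)$ and $\hat z=\sqrt{\hat s}\;\nu\cdot(\hat\theta_n-\hat x)$.
3. If $k=\lfloor\delta^{-1}\log\hat s\rfloor$ exceeds all its earlier values, reset the bit $i$ to a minimiser of $Q_{k\bmod(U/\delta)}(\hat z,\hat p,\cdot)$.
4. If $|\hat\theta_n-\hat x|\le n^{-1/4}$ and $|\hat z|\le K$, play $a^*\big(\hat\theta_n+(2i-1)(K+1)\nu/\sqrt{\hat s}\big)$. Otherwise play $a^*(\hat\theta_n)$.

The proof (§A.5–A.7) regards regret as a measure on $\Theta$ and computes its limiting density. Off $\Gamma$, reflection about $\hat\theta_n$ shows that no action improves on the plug-in, and a policy with small regret cannot alter its information. On $\Gamma$, averaging along the surface removes $d-1$ coordinates and leaves (3)–(4).

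## 5 EXPLORATION PAYS EXACTLY WHERE THE RELEVANT INFORMATION JUMPS

**Theorem 4** (rigidity). *$\gamma^*=\gamma^{\rm CE}$ if and only if $I_+^{-1}\nu=I_-^{-1}\nu$. In that case both equal $\frac12\nu^\top I_\pm^{-1}\nu$.*

**Corollary 5** (dichotomy). *Under Assumptions 1–3, $C^{\rm CE}=C^*$ if and only if $I_+^{-1}\nu=I_-^{-1}\nu$ at $\mathcal H^{d-1}$-almost every point of $\Gamma\cap\{\rho>0\}$. In that case*
$$C^*=\tfrac12\int\rho\operatorname{tr}(\Sigma\,d\mu). \tag{7}$$

The vector $I^{-1}\nu$ is the asymptotic covariance of the whole estimate with the estimated contrast. The criterion asks for equality of these vectors. For $d\ge2$ this is stronger than equality of the variances $v_\pm=\nu^\top I_\pm^{-1}\nu$.

*Proof sketch.* If greedy is optimal, neither side can be worth forcing when $Z=0$. This determines how the relative value function depends on $p$ along $\{Z=0\}$. A martingale identity extends that dependence to all states, as $-\psi(-|z|)/s(p)$. The corner of this expression at $z=0$ contradicts the Markov property unless $s$ is constant. Details are in §A.8. □

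## 6 TWO INSTANCES

**Choosing the sampling interval.** A round is a unit time interval of a Wiener source with unknown variance rate $\theta$, starting with zero estimation error. The sensor samples and transmits at $a\in\{1,k\}$ equally spaced times, where $k\ge2$. With charge $c_0$ per sample and quadratic error,
$$J(a,\theta)=c_0a+\theta/(2a),\qquad I(a,\theta)=a/(2\theta^2).$$
Here $C_0=0$ and $\Gamma=\{2c_0k\}$. By Corollary 5, CE is suboptimal whenever $\rho(2c_0k)>0$.

The size of the loss is easy to see, because for $d=1$ the functions $s_\pm=1/v_\pm$ are constant and (4) can be minimised pointwise. Using $\mathbb E[\psi(-Z);Z>t]=\frac12\mathbb E((Z-t)^+)^2$ for standard normal $Z$,
$$\gamma^{\rm CE}=\frac{v_++v_-}4,\qquad \gamma^*=\frac12\min_t\mathbb E\big[v_+((Z-t)^+)^2+v_-((Z-t)^-)^2\big].$$
Taking $|t|=\sqrt{2\log k}$ gives $C^{\rm CE}/C^*\ge(k+1)/(3+4\log k)$, which is unbounded in $k$.

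**Splitting traffic between two channels.** Two channels have unknown success probabilities $\theta_1,\theta_2$, bounded away from $0$ and $1$. Action $+$ sends two reports on the first channel and one on the second, and action $-$ does the reverse. Each report is repeated until it succeeds, and the cost is the number of attempts.

The switching set is the diagonal and $\nu\propto(1,-1)$. There $I_+$ and $I_-$ are the same multiple of $\operatorname{diag}(2,1)$ and $\operatorname{diag}(1,2)$. The two actions are mirror images, and $v_+=v_-$. Nevertheless $I_+^{-1}\nu\propto(\frac12,-1)$ and $I_-^{-1}\nu\propto(1,-\frac12)$. So CE is strictly suboptimal for every prior that is positive somewhere on the diagonal. This effect has no one-parameter analogue.

## 7 RELATED WORK

**Exploration-free learning.** Woodroofe (1979) proved asymptotic optimality of a myopic rule for a one-armed bandit with a covariate. Mersereau et al. (2009) and Atan et al. (2015) obtained logarithmic Bayes risk for greedy policies when the arms share a scalar parameter. In linear-quadratic control, Ziemann & Sandberg (2021), Liu (2026) and Vignola et al. (2026) separate (poly)logarithmic from square-root rates. Corollary 5 concerns the finer question of optimal constants. Our starting point is Anonymous (2027), whose smoothness assumption excludes $\Gamma$.

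**Sharp constants.** Lai (1987) found the $\log^2T$ Bayes constant for independent arms, also as an integral over ties. Atsidakou et al. (2023) give finite-time bounds of that order. Trace formulas like (2) are familiar under smoothness (Wagenmaker et al., 2021). Lower bounds outside a null set of parameters follow the tradition of Le Cam and of Rissanen (1986). De Lara & Gossner (2020) relate the value of information to the curvature and kinks of a value function.

**Techniques.** Diffusion limits of allocation problems go back to Chernoff & Ray (1965); see also Kuang & Wager (2024). The proof of Theorem 4 was suggested by the interchange recursion of Berry (1972), and it uses the splitting argument of Dubins & Freedman (1966). Lemma 6 follows the method of Ibragimov & Has'minskii (1981). Identifying a limit measure through its density is the blow-up method of Fonseca & Müller (1992).

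## 8 LIMITATIONS

The model is finite-dimensional, correctly specified and organised in rounds. The results concern leading terms and give no rate of convergence. For $d\ge2$ we characterise $\gamma^*$ but have no general closed form. Algorithm 1 assumes an exact planner and knowledge of the switching set, and we make no claim about its computational cost. Problems that violate Assumption 3, for instance through actions with identical costs and different information, are not covered.

## REFERENCES

G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 230, 1999.

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

Anonymous. Exploration-free learning needs an exact plug-in: information floors and sharp regret constants for event-triggered estimation. Submitted to ICLR, 2027.

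O. Atan, C. Tekin, and M. van der Schaar. Global multi-armed bandits with Hölder continuity. *AISTATS*, 2015.

A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67, 2021.

D. A. Berry. A Bernoulli two-armed bandit. *Ann. Math. Statist.*, 43, 1972.

H. Chernoff and S. N. Ray. A Bayes sequential sampling inspection plan. *Ann. Math. Statist.*, 36, 1965.

M. De Lara and O. Gossner. Payoffs-beliefs duality and the value of information. *SIAM J. Optim.*, 30, 2020.

L. E. Dubins and D. A. Freedman. Invariant probabilities for certain Markov processes. *Ann. Math. Statist.*, 37, 1966.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

I. Fonseca and S. Müller. Quasi-convex integrands and lower semicontinuity in $L^1$. *SIAM J. Math. Anal.*, 23, 1992.

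I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

X. Kuang and S. Wager. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 70, 2024.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 15, 1987.

Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

A. J. Mersereau, P. Rusmevichientong, and J. N. Tsitsiklis. A structured multiarmed bandit problem and the greedy policy. *IEEE Trans. Automat. Control*, 54, 2009.

J. Rissanen. Stochastic complexity and modeling. *Ann. Statist.*, 14, 1986.

L. Vignola, M. Zeilinger, and B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

A. Wagenmaker, M. Simchowitz, and K. Jamieson. Task-optimal exploration in linear dynamical systems. *ICML*, 2021.

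M. Woodroofe. A one-armed bandit problem with a concomitant variable. *J. Amer. Statist. Assoc.*, 74, 1979.

I. Ziemann and H. Sandberg. On uninformative optimal policies in adaptive LQR with unknown B-matrix. *L4DC*, 2021.

## A PROOFS

### A.1 Notation and facts about convex functions

Positive constants $c,C$ may change from line to line. Write $h=n^{-1/2}$, $\delta_n=h\log n$ and $O=\{\rho>0\}$. Let $\ell_n$ be the log-likelihood and $M_n=\sum_{k\le n}I(a_k,\theta)$.

Assumptions 1 and 2 give the usual score identities and $c\preceq I\preceq C$. They also bound the Kullback–Leibler divergence between the laws of $n$ rounds by $Cn|\theta-\theta'|^2$. Hence laws at parameters $O(h)$ apart are mutually contiguous, whatever the policies.

Fix $L\ge1+\sup\|\nabla^2J\|$. Then $F(\theta)=L|\theta|^2/2-V(\theta)$ is convex, with subgradient $\zeta(x)=Lx-\nabla J(a^*(x),x)$. The measure $m=\operatorname{tr}D^2F$ dominates Lebesgue measure. Since $V$ is Lipschitz,
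$$m(B(x,t))\le C(t^{d-1}+t^d). \tag{8}$$
Also $\mu=D^2F-(L-\nabla^2J(a^*(\theta),\theta))\,d\theta$, so Assumption 3(ii) holds $m$-a.e. in $\Theta^\circ$.

We use three classical facts (Alberti & Ambrosio, 1999; Ambrosio et al., 2000, Chs. 2–3; Evans & Gariepy, 1992, Ch. 6).

**(F1)** At Lebesgue-a.e. $\theta$, $V$ has a second-order Taylor expansion, and its supergradients at $\theta+v$ equal $\nabla V(\theta)+\nabla^2V(\theta)v+o(|v|)$. The matrix $\nabla^2V$ is the density of the absolutely continuous part of $D^2V$.

**(F2)** $V$ is differentiable at $m$-a.e. point of $\Theta^\circ\setminus\Gamma$. The set $\Gamma$ is countably $(d-1)$-rectifiable, and on it $D^2F=\mu=j\,\nu\nu^\top\mathcal H^{d-1}$. At $m$-a.e. $x\in\Gamma$, the measures $t^{1-d}m(x+t\,\cdot)$ converge vaguely as $t\downarrow0$ to $j(x)$ times Lebesgue measure on $\nu(x)^\perp$.

**(F3)** The subgradients of $F$ on $B(\theta,t)$ have oscillation at most $Ct^{1-d}m(B(\theta,4t))$. This is the Poincaré inequality, used twice, followed by the interior Lipschitz estimate for convex functions.

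Put $D_F(\theta,x)=F(\theta)-F(x)-\zeta(x)\cdot(\theta-x)$. By Taylor's formula, for some $x'$ between $x$ and $\theta$,
$$g(a^*(x),\theta)=D_F(\theta,x)-\tfrac12(\theta-x)^\top\big(L-\nabla^2J(a^*(x),x')\big)(\theta-x)\le D_F(\theta,x). \tag{9}$$

### A.2 Estimation under an arbitrary policy

**Lemma 6.** *Uniformly over policies and $\theta\in\Theta$,*
$$\mathbb P_\theta(|\hat\theta_n-\theta|>th)\le Ce^{-ct^2}. \tag{10}$$
*For every $k$, uniformly over policies and over $\theta$ in compact subsets of $\Theta^\circ$, with probability $1-O(n^{-k})$,*
$$\hat\theta_n-\theta=M_n^{-1}\nabla\ell_n(\theta)+o(h),\qquad \ell_n(\hat\theta_n+hv)=\ell_n(\hat\theta_n)-\frac{v^\top M_nv}{2n}+o(n^{-1/4}) \tag{11}$$
*for all $|v|\le\log n$.*

*Proof.* Let $X(u)=\exp(\ell_n(\theta+hu)-\ell_n(\theta))$. Conditioning round by round, the floor gives $\mathbb E_\theta X(u)^{1/2}\le e^{-c|u|^2}$. Put $l=d+1$ and $f=X^{3/(4l)}$. By the Cauchy–Schwarz and Burkholder inequalities,
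$$\mathbb E_\theta\big[f^l+|\nabla f|^l\big]\le C\big(\mathbb E_\theta X^{1/2}\big)^{1/2}\big(1+\mathbb E_{\theta+hu}|h\nabla\ell_n(\theta+hu)|^{2l}\big)^{1/2}\le Ce^{-c|u|^2}.$$
Tile $(\Theta-\theta)/h$ by boxes with sides of order one. On each box, Morrey's inequality bounds $\sup f^l$ by $C\int(f^l+|\nabla f|^l)$. Since $X\ge1$ at the maximiser, Markov's inequality and a sum over boxes give (10).

By Burkholder's and Markov's inequalities, with probability $1-O(n^{-k})$ we have $\|\nabla^2\ell_n(\theta)+M_n\|\le n^{0.6}$ and the envelopes sum to at most $n^{1.1}$. Then $\|\nabla^2\ell_n+M_n\|\le n^{2/3}$ on $B(\theta,3\delta_n)$ for large $n$. By (10) we may also assume $|\hat\theta_n-\theta|\le\delta_n$, so that $\nabla\ell_n(\hat\theta_n)=0$. Taylor's formula gives (11). □

By (11) and the martingale central limit theorem,
$$M_n/n\to I_0\ \text{in probability}\quad\Longrightarrow\quad(\hat\theta_n-\theta)/h\Rightarrow\mathcal N(0,I_0^{-1}) \tag{12}$$
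for any deterministic $I_0$. The parameter and the policy may vary with $n$.

### A.3 Proof of Theorem 1

Call $\theta\in\Theta^\circ$ *regular* if (F1) holds there and the optimal action is unique. Almost every $\theta$ is regular.

**(i)** Expand $J(a^*(\theta+v),\cdot)$ about $\theta+v$. Its gradient there is a supergradient of $V$, so at a regular point (F1) gives
$$g(a^*(\theta+v),\theta)=\tfrac12v^\top Hv+o(|v|^2).$$
In particular the left side is at most $C_\theta|v|^2$ for all $v$. Under CE, (10) gives $a_n\to a^*(\theta)$ almost surely, so $M_n/n\to\Sigma^{-1}$. By (10) and (12), $n\,\mathbb E_\theta g(a_{n+1},\theta)\to C(\theta)$. Sum over $n$.

**(ii)** Draw $\theta$ uniformly from $\Theta$. Let $\mathcal F_n$ be generated by the seed and the first $n$ rounds.

*Step 1: a strong law.* Let $\varphi_n$ be $\mathcal F_n$-measurable functions that are uniformly bounded and $C\sqrt n$-Lipschitz. Put $\eta_n=\varphi_n(\theta)-\mathbb E[\varphi_n(\theta)\mid\mathcal F_n]$. For $k\le n$,
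$$|\mathbb E\eta_k\eta_n|=\big|\mathbb E[(\varphi_k(\theta)-\varphi_k(\hat\theta_n))\eta_n]\big|\le C\sqrt{k/n}.$$
So $\sum_{n\le T}\eta_n/n$ has variance $O(\log T)$. Borel–Cantelli along $T=e^{i^2}$, with boundedness in between, shows that it is $o(\log T)$ almost surely.

*Step 2: the posterior.* By Lemma 6 and Borel–Cantelli, almost surely (11) holds for all large $n$ and the posterior mass outside $B(\hat\theta_n,\delta_n)$ tends to zero. Hence the posterior, centred at $\hat\theta_n$ and scaled by $1/h$, is within $o(1)$ of $\mathcal N(0,nM_n^{-1})$ in total variation.

Apply Step 1 to $\min(1,|\cdot-\hat\theta_n|/(Ah))$. It follows that the rounds with $|\hat\theta_n-\theta|>Ah$ have upper logarithmic density at most $C/A$. We will also apply Step 1 to
$$\varphi_n(y)=\inf_x\big\{\min(n\,g(a_{n+1},x),K)+K|x-y|/h\big\}\le n\,g(a_{n+1},y).$$

*Step 3: one round.* Fix an outcome for which these statements hold for all integers $A,K$ and $\theta$ is regular. Suppose that $\mathrm{Reg}_T/\log T$ converges to a finite lower limit along some sequence of $T$. For $\log^2T\le n\le T$ we have $\mathrm{Reg}_n=O(\sqrt n)$. Hence $M_n/n\to\Sigma^{-1}$ uniformly over these $n$.

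By (F1), locally uniformly in $u$,
$$0\le n\,g(a_{n+1},\theta+hu)=c_n+l_n\cdot u+\tfrac12u^\top\big(\nabla^2J(a_{n+1},\theta)-\nabla^2V(\theta)\big)u+o(1).$$
Along a subsequence one of two things happens.

- If $c_n\to\infty$, nonnegativity forces $l_n=o(c_n)$, and the function tends to infinity locally uniformly.
- If $c_n$ is bounded, then $l_n$ is bounded and $a_{n+1}\to a^*(\theta)$. A further subsequence converges to a nonnegative quadratic with Hessian $H$, which dominates a translate of $\frac12u^\top Hu$.

The function $\Phi_K(v)=\inf_u\{\min(\frac12u^\top Hu,K)+K|u-v|\}$ is even and has convex sublevel sets. By Anderson's inequality, translating it cannot reduce its mean under a centred Gaussian law. Therefore, for those $n$ with $|\hat\theta_n-\theta|\le Ah$,
$$\mathbb E[\varphi_n(\theta)\mid\mathcal F_n]\ge\mathbb E\,\Phi_K(\mathcal N(0,\Sigma))-o(1).$$
Step 1 now bounds the lower limit from below by $(1-C/A)\,\mathbb E\,\Phi_K(\mathcal N(0,\Sigma))$. Let $A,K\to\infty$ and use Fubini's theorem. □

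### A.4 Two lemmas on the switching problem

Constants here are uniform over $c\preceq I_\pm\preceq C$. The function $\psi$ is increasing with $\psi(0)=1$. So the greedy running cost $q^\circ(z,p)$ is bounded and Lipschitz in $p$. The function $G$ is superadditive and $G(U)\le CU$, so $\gamma^*$ exists.

Gronwall's inequality gives *stability*. With $\alpha$ fixed, changing $(p_0,I_\pm,\nu)$ by $\eta$ multiplies the cost on $[0,U]$ by at most $1+C_U\eta$. In particular the constants in (5) are Borel functions of $(I_\pm,\nu)$.

Define counts $(N_+,N_-)=e^r(p,1-p)/s(p)$. Then $S(N_+,N_-)=e^r$, and (3) reads
$$\dot N_+=e^r\alpha/s_+,\qquad \dot N_-=e^r(1-\alpha)/s_-.$$
Given $\mathcal F_0$, the processes
$$X^\pm_r=e^{-r}\psi(\mp Z_r)=\int_0^\infty\beta\exp\big(\mp\beta e^{r/2}Z_r-\beta^2e^r/2\big)\,d\beta$$
are martingales, and $q\,dr=X^+dN_++X^-dN_-$. For bounded stopping times $\tau$ this gives
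$$\mathbb E\Big[\int_0^\tau q\,dr\Bigm|\mathcal F_0\Big]=\sum_\pm\mathbb E\big[X^\pm_\tau\,(N_\pm(\tau)-N_\pm(0))\mid\mathcal F_0\big]. \tag{13}$$

Let $\phi_r(p)$ be the greedy solution of (3) started at $p$. It is increasing in $p$. Write $\mathbb E_z$ for expectation given $Z_0=z$.

**Lemma 7** (greedy forgets its initial state). *We have $\mathbb E_z\int_0^\infty(\phi_r(1)-\phi_r(0))\,dr\le C(1+|z|)$. The function*
$$b(z,p)=\mathbb E_z\int_0^\infty\big[q^\circ(Z_r,\phi_r(p))-q^\circ(Z_r,\phi_r(0))\big]\,dr$$
*is continuous. For stationary $Z$ and any $p_0$, the expected greedy cost on $[0,U]$ is $\gamma^{\rm CE}U+O(1)$.*

*Proof.* Let $\tau_0$ be the first zero of $Z$, and $\tau_{k+1}$ the first zero after $\tau_k+1$. We have $\mathbb E_z\tau_0\le C(1+|z|)$. The subsequent cycles are i.i.d., their length $\mathcal T$ has an exponential moment, and they induce increasing maps $F_1,F_2,\dots$ of $[0,1]$.

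A sufficiently long final positive excursion sends all of $[0,1]$ above $\frac12$, and a sufficiently long negative one sends it below $\frac12$. Each event has probability at least some $\epsilon>0$. Let $\Psi_k=F_1\circ\dots\circ F_k$, whose ranges are nested. If $\Psi_k(0)\le y<\Psi_k(1)$, one of the two events for $F_{k+1}$ destroys this property, according to whether $\Psi_k(\frac12)\le y$. Integrating over $y$,
$$\mathbb E[\Psi_k(1)-\Psi_k(0)]\le(1-\epsilon)^k.$$
The forward composition has the same law.

During one cycle a gap $\Delta$ grows to at most $\min(1,e^{C\mathcal T}\Delta)\le(e^{C\mathcal T}\Delta)^\eta$. For small $\eta>0$, the cycle starting at $\tau_k$ therefore contributes at most $C(1-\epsilon)^{\eta k}$ to the expected integral. This proves the bound.

Since $\tau_0$ is stochastically increasing in $|z|$, the integral defining $b$ converges locally uniformly. Its truncations are continuous because $Z$ spends no time at zero. Finally, the expected greedy cost is additive in $U$ and independent of $p_0$, both up to $O(1)$. This gives the last claim. □

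By backward induction, the $Q_k$ are bounded and jointly continuous in $(z,p,I_\pm,\nu)$, because $Z$ spends no time at $\pm K$. Put $v=\min_iQ_0(\cdot,\cdot,i)$ and $\bar\gamma=U^{-1}\mathbb E\sup_pv(Z_0,p)$.

**Lemma 8** (finite-stage controls suffice). *We have $\bar\gamma\le C_K$, $\ \limsup_{\delta\to0}\bar\gamma\le C$, and*
$$\limsup_{U\to\infty}\,\limsup_{K\to\infty}\,\limsup_{\delta\to0}\ \bar\gamma\le\gamma^*.$$

*Proof.* Take a reference control on $[0,U]$ with expected cost at most $G(U)+1$. Let $Y$ be its conditional expected cost given $\mathcal F_0$. Fix $p'_0\in[0,1]$.

*Changing the initial state.* If $p'_0>p_0$, use $\alpha'=0$ until $p'=p$, and copy the reference afterwards. Before they meet, the two count vectors lie on the same level curve of $S$. So $N'_-\le N_-$, while $N'_+=N'_+(0)\le C$. The case $p'_0<p_0$ is symmetric. In all cases $N'_\pm(U)\le N_\pm(U)+C$, and (13) bounds the new conditional cost by $Y+C\psi(|Z_0|)$. Use greedy instead when $\psi(|Z_0|)>U$. The conditional cost is then at most
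$$Y'=Y+C\min(\psi(|Z_0|),U).$$

*Truncating.* Replace $\alpha'$ by greedy when $|Z|>K$. This multiplies the running cost by at most a constant, and leaves each path unchanged for large $K$. So the conditional cost converges as $K\to\infty$.

*Discretising.* Choose bit $1$ at time $k\delta$ exactly when $\int_0^{k\delta}(\alpha'-\text{bit})\,dr>0$. This integral stays in $[-\delta,\delta]$, so the bits converge weak-* to $\alpha'$ as $\delta\to0$. Since (3) and (4) are affine in $\alpha$, the states converge uniformly and the costs converge boundedly.

Thus $\limsup_K\limsup_\delta v(Z_0,p'_0)\le Y'$ almost surely. Discretising greedy in the same way gives $\limsup_\delta v\le CU$. Stability and a finite net extend both bounds to $\sup_pv$. By the reverse Fatou lemma,
$$\limsup_K\limsup_\delta\,U\bar\gamma\le\mathbb EY'\le G(U)+o(U).\qquad\square$$

### A.5 Regret off the switching set

For $t>0$ and a function $f$ on $\Theta$, define
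$$\lambda_t(\theta)=\int e^{-|\theta-x|/t}\,m(dx),\qquad T_tf(x)=\int_\Theta\frac{e^{-|\theta-x|/t}}{\lambda_t(\theta)}f(\theta)\,d\theta.$$
By Fubini's theorem, $\int f\,d\theta=\int T_tf\,dm$.

Suppose $t_n\to0$ and $|f_n|\le Ct_n^{-d}\lambda_{t_n}$. Then $T_{t_n}f_n$ is bounded. For $\chi\in C_c(\Theta^\circ)$, uniform continuity and (8) give $\int\chi f_n\,d\theta-\int\chi\,T_{t_n}f_n\,dm\to0$. Taking weak-* limits yields the following principle.

**(P)** *Every vague limit of $f_n\,d\theta$ on $\Theta^\circ$ has a bounded density with respect to $m$. That density lies $m$-a.e. between the lower and upper limits of $T_{t_n}f_n$.*

Call a policy a *shifted plug-in* if $a_{n+1}=a^*(\tilde\theta_n)$ with $|\tilde\theta_n-\hat\theta_n|\le Ch$. Both CE and Algorithm 1 are of this kind. Under any policy, (9), (10) and (F3) give for such $\tilde\theta_n$
$$n\,\mathbb E_\theta g(a^*(\tilde\theta_n),\theta)\le n\,\mathbb E_\theta D_F(\theta,\tilde\theta_n)\le Ch^{-d}\sum_{k\ge1}ke^{-ck^2}m(B(\theta,4kh))\le Ch^{-d}\lambda_h(\theta). \tag{14}$$
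The right side has bounded integral over $\Theta$. So shifted plug-ins have Bayes regret $O(\log T)$.

In the next two lemmas the policy may depend on $n$, and we assume $\mathrm{BR}(n)\le n^{1/4}$.

**Lemma 9** (few actions are far from optimal). *Every sequence of $n$ has a subsequence along which the following holds for $m$-a.e. $x\in O$. For every $u$, and every continuous $\varphi$ on $\mathcal A$ vanishing on $\mathcal A^*(x)$, we have $n^{-1}\sum_{k\le n}|\varphi(a_k)|\to0$ in $\mathbb P_{x+hu}$-probability.*

*Proof.* For compact $O'\subset O$, (8) gives
$$\int_{O'}m(dx)\int_{|u|\le1}\frac{\mathbb E_{x+hu}\mathrm{Reg}_n}{n}\,du\le\frac{C\,\mathrm{BR}(n)}{hn}\le Cn^{-1/4}.$$
Along a subsequence, for $m$-a.e. $x$, there are therefore $|u_n|\le1$ with $\mathbb E_{x+hu_n}\mathrm{Reg}_n=o(n)$. Since $g$ is Lipschitz in the parameter, contiguity gives $n^{-1}\sum_kg(a_k,x)\to0$ in probability under every $\mathbb P_{x+hu}$. By compactness, $|\varphi|\le\epsilon+C_\epsilon\,g(\cdot,x)$ for every $\epsilon>0$. □

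**Lemma 10.** *Let $\varrho_n(\theta)=n\,\mathbb E_\theta g(a^*(\hat\theta_n),\theta)$.*

*(a) Every vague limit of $\varrho_n\,d\theta$ on $O$ is at most $Cm$, with $C$ independent of the policies. On $O\setminus\Gamma$ it equals $\frac12\operatorname{tr}(\Sigma\,\mu)$.*

*(b) For $0\le\chi\in C_c(O)$, $\ \liminf_n\int\chi\,[n\,\mathbb E_\theta g(a_{n+1},\theta)-\varrho_n]\,d\theta\ge0$.*

*Proof of (a).* The bound follows from (14) and (P). Pass to a subsequence as in Lemma 9. At $m$-a.e. $x\in O\setminus\Gamma$, all optimal actions have the same gradient by (F2), and hence the same information. By (12), for every $u$ and $\theta=x+hu$,
$$(\hat\theta_n-\theta)/h\Rightarrow\mathcal N(0,\Sigma(x))\quad\text{under }\mathbb P_\theta. \tag{15}$$
Thus $n$ times the mean of the quadratic term in (9) converges, boundedly and Lebesgue-a.e., to $\frac12\operatorname{tr}(\Sigma(L-\nabla^2J))$. It remains to show that limits of $d_n(\theta)=n\,\mathbb E_\theta D_F(\theta,\hat\theta_n)$ equal $\frac12\operatorname{tr}(\Sigma\,D^2F)$ off $\Gamma$.

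By Lusin's theorem, choose a continuous $\Sigma'$ with $c\preceq\Sigma'\preceq C$ that equals $\Sigma$ outside a subset of $\Theta$ of small $m$-measure. Define $d'_n$ like $d_n$, with $\hat\theta_n$ replaced by an $\mathcal N(\theta,h^2\Sigma'(\theta))$ variable. It also satisfies the bound in (14). As distributions in $\theta$,
$$n\,D_F(\theta,\theta+hv)=\int_0^1t\,v^\top D^2F(\theta+thv)\,v\,dt.$$
Integrating against a test function times the Gaussian density shows that $d'_n\,d\theta\to\frac12\operatorname{tr}(\Sigma'D^2F)$ vaguely.

Fix $x$ satisfying (15) with $\Sigma(x)=\Sigma'(x)$. Fix $u$ and put $\theta=x+hu$. By (F3), the convex functions
$$F_n(v)=\frac{F(\theta+hv)-F(\theta)-h\,\zeta(\theta)\cdot v}{h^{2-d}\lambda_h(\theta)}$$
and their subgradients are bounded by $Ce^{C|v|}$. So every subsequence has a further subsequence converging locally uniformly to a convex function. If the limit is differentiable at $v$ and $v_n\to v$, the subgradients of $F_n$ at $v_n$ converge to its gradient.

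The Gaussian law in (15) does not charge the remaining $v$. The extended continuous mapping theorem, with (10) for uniform integrability, now gives $h^d(d_n-d'_n)(\theta)/\lambda_h(\theta)\to0$. Hence $T_h(d_n-d'_n)(x)\to0$ by dominated convergence. Apply (P) and shrink the exceptional set.

*Proof of (b).* Put $\theta'=2\hat\theta_n-\theta$ and $\hat a=a^*(\hat\theta_n)$. Let $e_n(\theta)$ be the oscillation of $\nabla^2J(a,y)$ over $|y-\theta|\le2\delta_n$ and $g(a,\theta)\le C\delta_n$. It is bounded, and tends to zero wherever the optimum is unique. If $|\theta-\hat\theta_n|\le\delta_n$, then for every $a$,
$$g(a,\theta)+g(a,\theta')\ge g(\hat a,\theta)+g(\hat a,\theta')-e_n(\theta)\,|\theta-\hat\theta_n|^2. \tag{16}$$
Indeed, the difference of the two sums is $2g(a,\hat\theta_n)$ plus a difference of Hessian terms. It is nonnegative if $g(a,\hat\theta_n)\ge L\delta_n^2$. Otherwise both $a$ and $\hat a$ are among the actions defining $e_n(\theta)$.

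Let $\mathcal G$ be the set of pairs $(\theta,\text{data})$ with $|\theta-\hat\theta_n|\le\delta_n$ and $|\ell_n(\theta)-\ell_n(\theta')|\le n^{-1/4}$. It is invariant under $\theta\mapsto\theta'$. By Lemma 6 it has $\mathbb P_\theta$-probability $1-O(n^{-2})$.

Integrate (16), with $a=a_{n+1}$, over the parameter and the data against the reflection-invariant density
$$(\chi(\hat\theta_n)-\epsilon)^+\,\mathbf 1_{\mathcal G}\,\min\big(e^{\ell_n(\theta)},e^{\ell_n(\theta')}\big).$$
For large $n$ this gives
$$n\int\chi\,\mathbb E_\theta g(a_{n+1},\theta)\,d\theta\ge e^{-n^{-1/4}}\int(\chi-2\epsilon)^+\varrho_n\,d\theta-C\int_\Theta e_n\,d\theta-o(1).$$
Let $n\to\infty$ and then $\epsilon\downarrow0$. □

### A.6 Regret on the switching set

Fix a large integer $\Lambda$. Consider a sequence $N\to\infty$ and policies, which may depend on $N$, with $\mathrm{BR}(\Lambda N)\le N^{1/4}$. From now on $h=N^{-1/2}$. Put
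$$w_N(\theta)=\sum_{N\le n<\Lambda N}\mathbb E_\theta g(a_{n+1},\theta),$$
and suppose that $w_N\,d\theta\to\omega$ vaguely on $O$.

The measures described in Lemma 10(a) form a convex, vaguely compact set, so that lemma can be averaged over $n$ with weights $1/n$. Therefore
$$\omega\ge\tfrac12\log\Lambda\,\operatorname{tr}(\Sigma\,\mu)\quad\text{on }O\setminus\Gamma, \tag{17}$$
with equality for CE. On compact sets disjoint from $\Gamma_0$, Algorithm 1 plays $a^*(\hat\theta_n)$ except with exponentially small probability. So it also gives equality in (17), and it satisfies $\omega\le C\log\Lambda\cdot m$ off $\Gamma_0$, with $C$ independent of its inputs.

**Lemma 11.** *On $\Gamma\cap O$:*

*(a) $\omega\ge G(\log\Lambda-C)\,m$;*

*(b) for CE, $|d\omega/dm-\gamma^{\rm CE}\log\Lambda|\le C$;*

*(c) for Algorithm 1, $d\omega/dm\le\bar\gamma\log\Lambda+C_{K,U}$ on $\Gamma_0$.*

*Proof.* Pass to a subsequence as in Lemma 9, with $n=\Lambda N$. Fix $x\in\Gamma\cap O$ at which that lemma, (F2) and Assumption 3(ii) hold. Write $\sigma(a)=\sigma(a,x)$ and $\beta=\nu\cdot u$.

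*Step 1: the local loss.* By Danskin's theorem, $V(x+hu)=V(x)+h\min_\pm\xi_\pm\cdot u+o(h)$. If $g(a,x)=O(h)$, then $a$ is close to $\mathcal A^*(x)$, so $\nabla J(a,x)=\sigma\xi_++(1-\sigma)\xi_-+o(1)$. Uniformly for bounded $u$,
$$h^{-1}g(a,x+hu)=h^{-1}g(a,x)+j\big[\sigma(a)\beta^-+(1-\sigma(a))\beta^+\big]+o(1). \tag{18}$$
This has three consequences.

- For all $a$, the left side of (18) is at least $j[\cdots]-o(1)$. When $g(a,x)/h$ is large, this follows instead from the Lipschitz bound on $g$.
- If $a$ is optimal at $x+hu$, the first two terms on the right are both $o(1)$. So $g(a,x)=o(h)$, and $\sigma(a)=\mathbf 1\{\beta>0\}+o(1)$ whenever $\beta$ stays away from zero.
- If $x,x'\in\Gamma_0$ and $x'\to x$, there are optimal actions at $x'$ with $\sigma\to0$ and with $\sigma\to1$. Hence $\nu\cdot(x'-x)=o(|x'-x|)$.

For $t\in[1,\Lambda]$, put $n_+(t)=N^{-1}\sum_{k\le Nt}\sigma(a_k)$, and define $n_-$ likewise with $1-\sigma$. Set
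$$\mathcal L(\beta)=\beta^-[n_+(\Lambda)-n_+(1)]+\beta^+[n_-(\Lambda)-n_-(1)].$$
For fixed $u$ we obtain
$$h\,w_N(x+hu)\ge j\,\mathbb E_{x+hu}\mathcal L(\beta)-o(1).$$
For shifted plug-ins equality holds up to $o(1)$, by (10) and the bound $g(a^*(y),\theta)\le C|y-\theta|$. For them, (10) also gives
$$\mathbb E_{x+hu}\mathcal L(\beta)\le C\Lambda|\beta|e^{-c\beta^2}+o(1). \tag{19}$$

*Step 2: averaging along the surface.* Fix an integer $R\ge1$. By (F2) and (8),
$$h^{1-d}\lambda_{Rh}(x+hu)\to j\,k_R(\beta),\qquad k_R(\beta)=\int_{\nu^\perp}e^{-|\beta\nu+w|/R}\,dw.$$
Let $\bar{\mathbb P}_\beta$ be the mixture of the laws $\mathbb P_{x+h(\beta\nu+w)}$, where $w\in\nu^\perp$ has density $e^{-|\beta\nu+w|/R}/k_R(\beta)$. Parameters are projected onto $\Theta$, which affects a vanishing mass. Put
$$\Phi_{N,R}=\int_{-R}^R\bar{\mathbb E}_\beta\mathcal L(\beta)\,d\beta.$$
Apply Step 1 and Fatou's lemma to the identity $\int\chi w_N\,d\theta=\int T_{Rh}(\chi w_N)\,dm$. This gives
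$$\omega\ge\big(\liminf_N\Phi_{N,R}\big)\,m\quad\text{on }\Gamma\cap O.$$
For shifted plug-ins, (14), (19) and (P) also give
$$d\omega/dm\le\limsup_N\Phi_{N,R}+C\Lambda e^{-cR^2}.$$

It therefore suffices to study limits of $\Phi_{N,R}$ as $R\to\infty$ with $N=N_R$. We choose $N_R$ so that $\Phi_{N_R,R}$ is within $1/R$ of the relevant lower or upper limit. We also take it so large that all errors below which vanish for fixed $R$ vanish along this diagonal, including the error in (19) integrated over $|\beta|\le R$.

*Step 3: the limit experiment.* Define
$$s_t=S(n_+(t),n_-(t)),\qquad y_t=s_t\,\nu\cdot(\hat\theta_{\lfloor Nt\rfloor}-x)/h.$$
The function $I(a,x)-\sigma(a)I_+-(1-\sigma(a))I_-$ vanishes on $\mathcal A^*(x)$. By Lemma 9, uniformly in $t$ and in probability,
$$M_{\lfloor Nt\rfloor}/N=M(t)+o(1),\qquad M(t):=n_+(t)I_++n_-(t)I_-.$$
By Burkholder's inequality, the normalised score martingales are tight with continuous limits, uniformly over parameters and policies. Under $\bar{\mathbb P}_0$ the true parameter satisfies $\nu\cdot(\theta-x)=0$ with probability tending to one. So (11) shows that $(y,n_+,n_-)$ is tight along the diagonal. Pass to a weak limit, which has continuous paths.

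For fixed $\beta$ and $t$, we claim that on the first $\lfloor Nt\rfloor$ rounds
$$\frac{d\bar{\mathbb P}_\beta}{d\bar{\mathbb P}_0}=\exp\big(\beta y_t-\beta^2s_t/2\big)+o_{\bar{\mathbb P}_0}(1). \tag{20}$$
The two mixing densities differ by a factor of at most $e^{2|\beta|/R}$. The divergences between the mixtures are therefore at most $2|\beta|/R+C\Lambda\beta^2$ in both directions. Hence the mixtures are mutually contiguous and their likelihood ratios are uniformly integrable.

Each mixture likelihood is an integral over $w$. Put $\hat u=(\hat\theta_{\lfloor Nt\rfloor}-x)/h$. The share of the integral coming from $|\beta\nu+w-\hat u|>A$ is a posterior probability. By (10), its mean under that mixture is at most $Ce^{-cA^2}+o(1)$. By contiguity it is also small in $\bar{\mathbb P}_0$-probability when $A$ is large.

On the remaining region, both mixing densities equal a common constant up to a factor $1+o(1)$. By (11), the likelihood there is asymptotically Gaussian with centre $\hat u$ and precision $M(t)$. The integral of this Gaussian over $\beta\nu+\nu^\perp$ is proportional to $\exp(-\frac12s_t(\beta-\nu\cdot\hat u)^2)$. This proves (20).

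*Step 4: the limit is a control.* Likelihood ratios are martingales. By (20) and uniform integrability, $\exp(\beta y_t-\beta^2s_t/2)$ is a mean-one martingale for every $\beta$, in the right-continuous filtration of the limit process.

The clock $s_t$ is bi-Lipschitz and satisfies $c_1t\le s_t\le C_1t$, with constants independent of $x$. Apply optional stopping at its level times. It follows that $y$, as a function of $s\in[C_1,c_1\Lambda]$, is a Brownian motion of the time-changed filtration, with initial law $\mathcal N(0,C_1)$.

Put $r=\log s_t$ and
$$Z=\frac{y_t}{\sqrt{s_t}},\qquad p=\frac{n_+(t)}t,\qquad \alpha=\frac{s_+(p)\,\dot n_+}{s_+(p)\,\dot n_++s_-(p)\,\dot n_-},$$
using left derivatives. These satisfy (3). They form an admissible control on the interval $[\log C_1,\log(c_1\Lambda)]$, which has length $\log\Lambda-C$.

By (20), $\bar{\mathbb E}_\beta\mathcal L(\beta)\to\mathbb E[e^{\beta y_\Lambda-\beta^2s_\Lambda/2}\mathcal L(\beta)]$. By the martingale property and Tonelli's theorem, the integral of this limit over $\beta\in\mathbb R$ is
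$$\mathbb E\int_1^\Lambda\frac{\psi(-Z)\,dn_++\psi(Z)\,dn_-}{s_t}=\mathbb E\int_{\log s_1}^{\log s_\Lambda}q(Z,p,\alpha)\,dr. \tag{21}$$
Fatou's lemma proves (a). For shifted plug-ins, (19) shows that $\Phi_{N_R,R}$ converges to (21).

*Step 5: identifying the control.* For CE, the second consequence in Step 1 gives $\alpha=\mathbf 1\{Z>0\}$ at almost every time with $Z\ne0$. The two end pieces in (21) have bounded length and bounded running cost. Lemma 7 proves (b).

Now take Algorithm 1 and $x\in\Gamma_0$. Then $|\hat x-x|\le2|\hat\theta_n-x|$. Continuity on $\Gamma_0$ and the third consequence in Step 1 show that $(\hat z,\hat p,\hat s/N)$ converges to $(Z,p,s_t)$, uniformly in $t$. The test $|\hat\theta_n-\hat x|\le n^{-1/4}$ is passed throughout the window with probability tending to one.

Include the time integral of the bit among the processes in Step 3, and take a subsequence on which $\log N$ converges modulo $U$. Rounds before $N$ have $\hat s\le C_1N$, so they do not affect the reset times above that level.

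In the limit, the bit is constant on each cell of a deterministic translate of the $\delta$-grid. By continuity of $Q_k$, it minimises $Q_k(Z,p,\cdot)$ at the left endpoint of the cell. By Step 1, $\alpha$ equals the bit when $|Z|<K$ and is greedy when $|Z|>K$. Each complete block of length $U$ therefore has expected cost $\mathbb Ev(Z,p)\le U\bar\gamma$. The incomplete blocks and end pieces cost at most $C_{K,U}$. This proves (c). □

### A.7 Proof of Theorem 3

Recall that $m=j\,\mathcal H^{d-1}$ on $\Gamma$. The constants in (6) are finite because $m(\Theta)<\infty$ and $\gamma^*\le\gamma^{\rm CE}\le C$.

**Lower bound.** For each $T$ choose a policy with Bayes regret at most $\mathrm{BR}^*(T)+1$, which is $O(\log T)$ by (14). Consider the windows $[N,\Lambda N)$ with $N$ a power of $\Lambda$ and $\log^5T\le N\le T/\Lambda$. There are $(1+o(1))\log T/\log\Lambda$ of them. For large $T$, each satisfies $\mathrm{BR}(\Lambda N)\le N^{1/4}$.

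The window with the smallest Bayes regret has $\int\rho\,w_N$ bounded, so it has vague limit points on $O$. Apply (17) and Lemma 11(a) to these:
$$\liminf_T\frac{\mathrm{BR}^*(T)}{\log T}\ge C_0+\int_\Gamma\rho\,\frac{G(\log\Lambda-C)}{\log\Lambda}\,dm.$$
As $\Lambda\to\infty$, the right side tends to $C^*$ by dominated convergence.

**Certainty equivalence.** By (14), the measures $w_N\,d\theta$ have bounded mass on $\Theta$. By equality in (17) and Lemma 11(b), every limit point of $\int\rho\,w_N$ is $C^{\rm CE}\log\Lambda+O(1)$. Sum over windows, divide by $\log T$, and let $T\to\infty$ and then $\Lambda\to\infty$.

**Upper bound.** By Lemma 8 and the reverse Fatou lemma, choose $U,K,\delta$ with
$$\int_\Gamma\rho\,\bar\gamma\,dm\le\int_\Gamma\rho\,\gamma^*\,dm+\varepsilon.$$
By Lusin's theorem, choose $\Gamma_0$ with $\int_{\Gamma\setminus\Gamma_0}\rho\,dm\le\varepsilon$. Lemma 11(c) and the observations after (17) give
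$$\limsup_N\int\rho\,w_N\le(C^*+C\varepsilon)\log\Lambda+C_{K,U}$$
for Algorithm 1. The algorithm does not depend on $\Lambda$. Summing over windows and letting $\Lambda\to\infty$ gives $\limsup_T\mathrm{BR}(T)/\log T\le C^*+C\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. □

### A.8 Proof of Theorem 4 and Corollary 5

Suppose $I_+^{-1}\nu=I_-^{-1}\nu$. Then $s$, $s_+$ and $s_-$ all equal the constant $1/v_+$, and greedy minimises (4) pointwise. Its cost is $v_+\mathbb E\psi(-|Z|)=v_+/2$.

Conversely, suppose $\gamma^*=\gamma^{\rm CE}$.

**Step 1: no deviation at $Z=0$ is profitable.** Start at $(0,p)$, use $\alpha\equiv i\in\{0,1\}$ for a time $\delta$, and then return to greedy. Let $p^i$ be the resulting solution of (3). The total expected change in cost is
$$\Delta^i_\delta(p)=\mathbb E_0\Big[\int_0^\delta\big(q(Z_r,p^i_r,i)-q^\circ(Z_r,\phi_r(p))\big)dr+b(Z_\delta,p^i_\delta)-b(Z_\delta,\phi_\delta(p))\Big],$$
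which is continuous in $p$. We claim that it is nonnegative on $(0,1)$.

If not, then $\Delta^i_\delta\le-\eta<0$ on a closed interval $P\subset(0,1)$ with nonempty interior. Under greedy, from any state $(0,p')$, the set $\{0\}\times P$ is reached within a bounded time with probability bounded below. To see this, use the support theorem to make $Z$ follow closely a path of the following kind. It stays negative until all of $[0,1]$ has been carried near $0$. It then stays positive for the time the flow of $f_+$ needs to carry $0$ to the midpoint of $P$, and finally crosses zero.

After a failed attempt, wait for the next zero and try again. So the hitting time of $\{0\}\times P$ has bounded mean, including from the start of a previous deviation.

Now deviate at each successive visit to this set before time $U-\delta$. By Wald's inequality, the expected number of deviations is at least $cU-C$. Add them one at a time. By the strong Markov property, each lowers the total expected cost by at least $\eta$ times its probability. By Lemma 7, the effect on costs after time $U$ is $O(1)$. Hence $G(U)\le(\gamma^{\rm CE}-c\eta)U+O(1)$, a contradiction.

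**Step 2: the relative value on $\{Z=0\}$.** Put $f=f_++f_-$. We have $s'=s_+-s_-$ and, by homogeneity, $s=ps_++(1-p)s_-$. Hence
$$f=\frac{s^2}{s_+s_-},\qquad \frac1{s_+}-\frac1{s_-}=f\cdot\Big(\frac1s\Big)'.$$
Let $\vartheta$ be the time in $[0,\delta]$ during which $Z<0$, so that $\mathbb E_0\vartheta=\delta/2$. Pathwise, with errors bounded in $C^1[0,1]$,
$$p^1_\delta=p+\delta f_+(p)+O(\delta^2),\qquad \phi_\delta(p)=p+\delta f_+(p)-\vartheta f(p)+O(\delta^2).$$
Take $0\le\chi\in C_c^\infty(0,1)$. Integrate $\Delta^1_\delta$ against $\chi$ and change variables in the two terms containing $b$. Using only the continuity and linear growth of $b$, we get
$$0\le\lim_{\delta\to0}\frac2\delta\int\chi\,\Delta^1_\delta\,dp=\int\chi\Big(\frac1{s_+}-\frac1{s_-}\Big)dp-\int b(0,p)(\chi f)'\,dp=-\int\Big(b(0,p)+\frac1{s(p)}\Big)(\chi f)'\,dp.$$
The deviation $i=0$ gives the opposite inequality. Since $f>0$,
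$$b(0,p)+1/s(p)\quad\text{is constant on }[0,1]. \tag{22}$$

**Step 3: the relative value everywhere.** Run greedy from two initial fractions with the same path $Z$. Let $[\![\cdot]\!]$ denote the difference of a quantity between the two runs.

Take $Z_0=z>0$, and let $\tau$ be the first zero. Until $\tau$, the count $N_-$ is constant in both runs. Both count vectors lie on one level curve of $S$, so $|[\![N_+]\!]|\le C|[\![N_-]\!]|$ stays bounded. The martingale $X^+$ is bounded on $[0,\tau]$ and ends at $e^{-\tau}$, so $\mathbb E_ze^{-\tau}=\psi(-z)$. Applying (13) at $\tau\wedge U$ and letting $U\to\infty$,
$$\mathbb E_z\int_0^\tau[\![q^\circ]\!]\,dr=\mathbb E_z\big[e^{-\tau}[\![N_+(\tau)]\!]\big]-\psi(-z)[\![N_+(0)]\!].$$
By (22), the difference in cost after $\tau$ is
$$-[\![1/s(p_\tau)]\!]=-e^{-\tau}[\![N_+(\tau)+N_-(0)]\!].$$
Add the two contributions, and argue symmetrically for $z<0$. Since $N_+(0)+N_-(0)=1/s(p_0)$, we obtain
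$$[\![b(z,p_0)]\!]=-\psi(-|z|)\,[\![1/s(p_0)]\!]\qquad\text{for all }z. \tag{23}$$

**Step 4: the corner.** Apply the Markov property at time $\delta$, starting from $z=0$. The running cost and the displacement of $p$ are both $O(\delta)$. So (23) gives
$$\big(1-\mathbb E_0\psi(-|Z_\delta|)\big)\,[\![1/s(p_0)]\!]=O(\delta).$$
Since $\psi'(0)>0$, the first factor is at least $c\sqrt\delta$ for small $\delta$. Hence $s$ is constant.

Put $M=pI_++(1-p)I_-$, $\ D=I_+-I_-$ and $e=M^{-1}\nu$. The second derivative of $1/s=\nu^\top M^{-1}\nu$ in $p$ is $2(De)^\top M^{-1}(De)$. It vanishes, so $De=0$. Thus $I_+e=I_-e=Me=\nu$, that is, $I_+^{-1}\nu=I_-^{-1}\nu$. This proves Theorem 4.

**The corollary.** By Theorem 3,
$$C^{\rm CE}-C^*=\int_\Gamma\rho\,j\,(\gamma^{\rm CE}-\gamma^*)\,d\mathcal H^{d-1}.$$
The integrand is nonnegative, and Theorem 4 identifies where it vanishes. Where $I_+^{-1}\nu=I_-^{-1}\nu$, Assumption 3(ii) gives $\Sigma\nu=I_\pm^{-1}\nu$. By (F2), the switching term in (6) is then $\frac12\int_\Gamma\rho\operatorname{tr}(\Sigma\,d\mu)$, which gives (7). □
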